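\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=1.05in]{geometry}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\<{\langle}
\def\>{\rangle}
\def\x{\bar{x}}
\def\u{\bar{u}}
\def\X{\bar{X}}
\def\e{\varepsilon}
\def\a{\alpha}
\def\l{\lambda}
\def\U{\mathscr{U}}
\def\Var{\operatorname{Var}}
\def\conv{\operatorname{conv}}
\def\clo{\operatorname{cl}}
\def\meas{\operatorname{meas}}
\def\tran{^{\mathsf{T}}}

\begin{document}

\title[Sweeping processes with velocity-dependent cost]{A maximum principle for sweeping processes with velocity-dependent cost}
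\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small\noindent{\bf Abstract.} We study the optimal control of a perturbed sweeping process when the running cost depends nonlinearly on the state velocity or, equivalently, on the contact force. The sweeping set is fixed, compact, and defined by $C^2$ inequalities with linearly independent active gradients. The controls are measurable, and the data are measurable in time and Lipschitz in state and velocity. We identify the relaxation of this problem. For local minimizers along which the data are differentiable, we prove a Pontryagin maximum principle with terminal constraints. It requires no convexity of the velocity set or of the cost, no relaxation hypothesis, and no assumption on the set of contact times. When at most one constraint is active at a time, the Hamiltonian is maximized over both the free and the projected velocities. At corners, the adjoint vector is supplemented by a positively homogeneous function on a tangent cone. Examples show that this function cannot be taken linear, that the adjoint need not have bounded variation, and that penalizing the normal cone can give the wrong optimal value.\\
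\noindent{\bf Keywords.} Controlled sweeping process; Velocity-dependent cost; Maximum principle; Relaxation; Corners.}

\section{Introduction}

In Moreau's {\it sweeping process} \cite{moreau}, a normal reaction keeps a moving point inside a set $C$. Its controlled and perturbed form is
$$\dot x(t)\in f(t,x(t),u(t))-N_C(x(t)).$$
Maximum principles for this system are known when the cost does not involve $\dot x$. See \cite{BK,pinho,ZNS} for smooth sets, and \cite{CZ,BBR} for sets with corners whose Gram matrix of active gradients is diagonally dominant. Many natural costs do involve $\dot x$, for instance the kinetic energy or a function of the contact force $f-\dot x$. Such a cost jumps when the state reaches the boundary, so it cannot be absorbed into an additional state variable within those theories.

Velocity-dependent costs have been treated by {\it discrete approximations} in \cite{CHHM,CM,HM}, for $W^{1,2}$-controls and for local minimizers that also minimize a convexified problem. These papers obtain conditions of Euler--Lagrange type and, in \cite{HM}, a modified Hamiltonian condition for controlled moving sets. The method rests on the strong convergence of velocities. Nour and Zeidan \cite{NZ1} established this convergence for the {\it exponential penalization} of \cite{pinho}, with $W^{1,2}$-controls and autonomous $f$. In \cite{NZ2} they allowed $f$ to be measurable in $t$, worked with weak* convergence of velocities instead, and derived a weak maximum principle for a Mayer cost. This leaves open the problem for which velocities matter most. What is the maximum principle when the cost depends on $\dot x$, and both the data and the controls are only measurable in time?

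We answer this question for a fixed compact set $C$ whose active constraint gradients are linearly independent, with a fixed initial state and with data that are differentiable along the minimizer. Penalization cannot be used directly, since it may change the optimal value by an amount independent of the penalty parameter (Example \ref{ex4}). We work instead with the sweeping process {\it frozen} in the tangent cone. It determines the relaxed problem (Theorem \ref{relax}) and supplies the variations that lead to the maximum principle (Theorem \ref{main}). Two features are absent from the Mayer theory. First, on a smooth part of the boundary each control value enters the Hamiltonian twice, with its free velocity and with its projected velocity (Corollary \ref{smooth}). Second, at a corner this statement is false, and so is relaxation by convex hulls (Example \ref{ex2}). The valid principle has a {\it nonlinear} adjoint in the normal directions. We know of no earlier maximum principle for velocity-dependent costs with measurable controls and arbitrary contact times, even for smooth $C$. Our theorem does not contain those of \cite{NZ2,CZ,BBR}, which allow nonsmooth data and yield adjoints of bounded variation.

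Several ingredients come from elsewhere. The basic estimate is the theorem of Desch and Turi \cite{DT} on polyhedra. Relaxation for costs independent of $\dot x$ is due to Edmond and Thibault \cite{ET}. Mixing velocities along an interface is familiar in regional control \cite{BBC}, where maximum principles are known for trajectories with finitely many regular arcs \cite{BBCT}. Frozen problems and correctors come from homogenization \cite{LPV}. The form of the adjoint equation is Gamkrelidze's, and the use of a fixed point theorem for terminal constraints is classical \cite{PBGM}. The dependence of the multipliers on a choice of contact sets parallels piecewise programming \cite{LPR}.

Section \ref{secmain} contains the notations, the hypotheses and the results. The proofs are given in Section \ref{secproof}, and four examples in Section \ref{secex}.

\section{Main results}\label{secmain}

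\subsection{Basic notations}
\begin{itemize}
\item We write $|\cdot|$ and $\<\cdot,\cdot\>$ for the Euclidean norm and inner product, $\|\cdot\|_p$ for the $L^p$-norm, $\Var$ for total variation, and $\{s\}$ for the fractional part of $s$.
\item $T_C(x)$ and $N_C(x)$ are the tangent and normal cones to $C$ at $x$. The projection onto a closed convex set $T$ is $\Pi_T$.
\item For $\psi=(\psi_1,\dots,\psi_r)\colon\R^n\to\R^r$, we put $I(x):=\{j:\psi_j(x)=0\}$.
\item For $A\subset\{1,\dots,r\}$, the cone $T^A(x)$ and its {\it edge} $L^A(x)$ are
\begin{align*}
T^A(x)&:=\{y:\<\nabla\psi_j(x),y\>\le0\ \text{for all } j\in A\},\\
L^A(x)&:=\{y:\<\nabla\psi_j(x),y\>=0\ \text{for all } j\in A\}.
\end{align*}
We also set $d^A_x(y):=\sum_{j\in A}|\<\nabla\psi_j(x),y\>|$.
\item $D^+\varphi(y;v):=\limsup_{s\downarrow0}s^{-1}(\varphi(y+sv)-\varphi(y))$.
\end{itemize}

\subsection{Statement of the problem $(P)$ and hypotheses}
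Let $U$ be a compact metric space and let $\U$ be the set of measurable maps $[0,1]\to U$. Given $x_0\in C$, we consider
$$\begin{array}{l}(P)\colon\ \text{Minimize}\ \ g(x(1))+\displaystyle\int_0^1\ell(t,x(t),u(t),\dot x(t))\,dt\quad\text{over } u\in\U \text{ such that}\\[10pt]
\qquad\quad\begin{cases}(D)\quad \dot x(t)\in f(t,x(t),u(t))-N_C(x(t))\ \text{ a.e.},\quad x(0)=x_0,\\ \Phi(x(1))\in S.\end{cases}\end{array}$$
An admissible pair $(\x,\u)$ is a {\it local minimizer} if, for some $\delta>0$, it is optimal among the admissible pairs with $\meas\{u\ne\u\}\le\delta$. It is a {\it strong local minimizer} if it is optimal among those with $\|x-\x\|_\infty\le\delta$. By \eqref{cont} below, strong and $W^{1,1}$-local minimizers are local minimizers. We use the following hypotheses.
\begin{enumerate}[label=\textbf{H\arabic*}:]
\item The set $C=\{x\in\R^n:\psi_j(x)\le0,\ j=1,\dots,r\}$ is compact, $\psi$ is $C^2$, and the vectors $\nabla\psi_j(x)$, $j\in I(x)$, are linearly independent for every $x\in C$.
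\item The functions $f(t,x,u)\in\R^n$ and $\ell(t,x,u,v)\in\R$ are measurable in $t$ and continuous in the other variables. On bounded sets of $(x,v)$ they are bounded and Lipschitz in $(x,v)$, uniformly in $(t,u)$.
\item For a.e.\ $t$, the map $f(t,\cdot,\u(t))$ is differentiable at $\x(t)$, and $\ell(t,\cdot,\u(t),\cdot)$ is differentiable at $(\x(t),\dot\x(t))$.
\item The set $S\subset\R^d$ is closed and convex. The maps $g\colon\R^n\to\R$ and $\Phi\colon\R^n\to\R^d$ are continuous, and differentiable at $\x(1)$.
\end{enumerate}

Under (H1), the set $C$ is prox-regular and $T_C(x)=T^{I(x)}(x)$. With (H2), the system $(D)$ has a unique solution for each $u\in\U$ \cite{ET}. It satisfies
$$\dot x=f(t,x,u)-\sum_j\xi_j\nabla\psi_j(x),\qquad \xi_j\ge0,\quad \xi_j\psi_j(x)=0,$$
with a unique measurable $\xi$. For a.e.\ $t$ we have $\dot x\in L^{I(x)}(x)$, and hence $\dot x=\Pi_{T_C(x)}f(t,x,u)$. Thus $\dot x$ and $\xi$ are bounded uniformly in $u$. We write
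$$X[u]:=(x,z),\qquad z(t):=\int_0^t\ell(s,x,u,\dot x)\,ds.$$

Fix $t$, $x$, and $A$ such that the $\nabla\psi_j(x)$, $j\in A$, are independent. A {\it word} is a measurable map $\sigma\colon[0,\tau]\to U$. It drives the {\it frozen process}
\begin{equation}\label{frozen}
\dot y(s)\in f(t,x,\sigma(s))-N_{T^A(x)}(y(s)),\qquad s\in[0,\tau].
\end{equation}
For $\tau=1$ and $y(0)=0$, we put
$$Y(t,x,A,\sigma):=\Big(y(1),\int_0^1\ell(t,x,\sigma(s),\dot y(s))\,ds\Big).$$
For $x\in C$ we define
\begin{align*}
R(t,x)&:=\clo\{Y(t,x,I(x),\sigma):\sigma\in\U\}\cap\big(L^{I(x)}(x)\times\R\big),\\
\mathscr M(t,x)&:=\big\{(u,v):u\in U,\ v=f(t,x,u)\ \text{or}\ v=\Pi_{T_C(x)}f(t,x,u)\big\}.
\end{align*}

\subsection{Statement of the main results}
We begin with the relaxed problem.

\begin{theorem}[Relaxation]\label{relax}
Assume \textnormal{(H1)--(H2)}. An arc $X=(x,z)$ is a uniform limit of arcs $X[u_k]$, $u_k\in\U$, if and only if it is absolutely continuous, $X(0)=(x_0,0)$, $x(t)\in C$ for all $t$, and $\dot X(t)\in R(t,x(t))$ a.e. If at most one constraint is active at $x$, then
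\begin{equation}\label{hull}
R(t,x)=\conv\{(v,\ell(t,x,u,v)):(u,v)\in\mathscr M(t,x)\}\cap\big(L^{I(x)}(x)\times\R\big).
\end{equation}
\end{theorem}

These arcs form a compact set. Hence, if $g$ is continuous and there is no terminal constraint, $g(x(1))+z(1)$ attains its minimum over them, and this minimum is $\inf(P)$.

Now let $(\x,\u)$ be admissible, with multiplier $\bar\xi$ and $\X:=X[\u]$. Put $I^0_j:=\{t:\psi_j(\x(t))=0\}$, and take $\bar\xi_j=0$ outside $I_j^0$. Choose any measurable sets $E_j$ with
\begin{equation}\label{E}
\{t:\bar\xi_j(t)>0\}\subset E_j\subset I_j^0,
\end{equation}
and let $J(t):=\{j:\bar\xi_j(t)>0\}$ and $E(t):=\{j:t\in E_j\}$. For $x$ near $\x(t)$, define
$$v^0(t,x):=\Pi_{L^{J(t)}(x)}f(t,x,\u(t)),\qquad H(t,x,p):=\<p,v^0(t,x)\>-\l\,\ell(t,x,\u(t),v^0(t,x)),$$
where $\l$ is the cost multiplier. Note that $v^0(t,\x(t))=\dot\x(t)$ a.e.

\begin{theorem}[Maximum principle]\label{main}
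Let $(\x,\u)$ be a local minimizer for $(P)$ at which \textnormal{(H1)--(H4)} hold, and let the sets $E_j$ satisfy \eqref{E}. Then there exist $\l\ge0$, $\mu\in N_S(\Phi(\x(1)))$, a Lipschitz arc $q$, and bounded measurable functions $\nu_1,\dots,\nu_r$ such that, with
$$p(t):=q(t)+\sum_j\nu_j(t)\nabla\psi_j(\x(t)),$$
the following hold.
\begin{enumerate}[$(i)$]
\item {\bf (Nontriviality)} $\l+|\mu|=1$. In particular, $\l=1$ if $S=\R^d$.
\item {\bf (Adjoint equation)} For a.e.\ $t$,
$$-\dot q(t)=\nabla_xH(t,\x(t),p(t))+\sum_j\nu_j(t)\nabla^2\psi_j(\x(t))\,\dot\x(t).$$
\item {\bf (Transversality)} $-q(1)=\l\nabla g(\x(1))+\Phi'(\x(1))\tran\mu$.
\item {\bf (Contact multipliers)} Each $\nu_j$ vanishes at $t=1$, is constant on every interval disjoint from $I^0_j$, and is nondecreasing on every interval disjoint from $\clo E_j$.
\item {\bf (Maximization condition)} There is a constant $\kappa$ with the following property. For a.e.\ $t$ and each $A\in\{J(t),E(t)\}$, there is a positively homogeneous function $\varphi$ on $T:=T^A(\x(t))$, with $|\varphi(y)-\varphi(y')|\le\kappa\, d^A_{\x(t)}(y-y')$, such that
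$$\max_{y\in T,\ u\in U}\big\{\<p(t),v\>+D^+\varphi(y;v)-\l\,\ell(t,\x(t),u,v)\big\}$$
is attained at $(y,u)=(0,\u(t))$. Here $v=v(y,u)$ is the projection of $f(t,\x(t),u)$ onto the tangent cone to $T$ at $y$. The maximum equals $\bar H(t):=H(t,\x(t),p(t))$.
\end{enumerate}
Furthermore, if $f$ and $\ell$ do not depend on $t$ and $(\x,\u)$ is a strong local minimizer, the multipliers can be chosen so that $\bar H$ is a.e.\ constant.
\end{theorem}

Formally, $(ii)$ reads $dp=-\nabla_xH\,dt+\sum_j\nabla\psi_j(\x)\,d\nu_j$. The multipliers may depend on the sets $E_j$. Larger sets give more in $(v)$, and smaller sets give more in $(iv)$.

\begin{corollary}\label{smooth}
Under the hypotheses of Theorem \ref{main}, suppose that at most one constraint is active at $\x(t)$ for a.e.\ $t$, and take $E_j=I_j^0$. Then the multipliers can be chosen so that, in addition, for a.e.\ $t$,
\begin{equation}\label{classical}
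\max_{(u,v)\in\mathscr M(t,\x(t))}\big\{\<p(t),v\>-\l\,\ell(t,\x(t),u,v)\big\}\quad\text{is attained at }(\u(t),\dot\x(t)).
\end{equation}
\end{corollary}

\begin{remark}\label{rem}
The following two statements are proved at the end of Section \ref{secproof}.
\begin{enumerate}[$(a)$]
\item If $\ell$ does not depend on $v$, one can arrange that $\bar\xi_j\<p,\nabla\psi_j(\x)\>=0$ and that $\u(t)$ maximizes $\<p(t),f(t,\x(t),\cdot)\>-\l\ell(t,\x(t),\cdot)$ over $U$ for a.e.\ $t$. These are the usual slackness and maximization conditions.
\item If $U$ is a convex compact subset of $\R^m$, then $(i)$--$(v)$ remain true when $\u$ is only optimal among the admissible $W^{1,2}$-controls in an $L^1$-neighborhood of $\u$.
\end{enumerate}
\end{remark}

\section{Proof of the main results}\label{secproof}

The proof is divided into five steps. The letter $K$ denotes constants that depend only on the data.

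\subsection*{Step 1: Stability of the contact force}
We use the following theorem of Desch and Turi \cite{DT}; see also \cite[Theorem 1.1]{BC}. {\it For every convex polyhedron $Z$ with nonempty interior there is $K_Z$ such that any two absolutely continuous solutions of $\dot\omega_i\in e_i-N_Z(\omega_i)$ on $[s_0,s_1]$, with $e_i\in L^1$, satisfy}
$$\|\dot\omega_1-\dot\omega_2\|_1\le K_Z\big(|\omega_1(s_0)-\omega_2(s_0)|+\|e_1-e_2\|_1\big).$$
By rescaling time, $K_Z$ does not depend on the interval.

A {\it complementary pair} is a map $(\zeta,\xi)$ from an interval to $\R^k_+\times\R^k_+$ such that $\zeta$ is piecewise absolutely continuous with finitely many jumps, $\xi$ is integrable, and $\zeta_j\xi_j=0$ a.e.\ for all $j$.

\begin{lemma}\label{L1}
Let $\mathscr G$ be a compact set of symmetric positive definite matrices. For $G\in\mathscr G$, any two complementary pairs on $[s_0,s_1]$ satisfy
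$$\|\zeta-\zeta'\|_\infty+\|\xi-\xi'\|_1\le K_{\mathscr G}\Big(|\zeta(s_0)-\zeta'(s_0)|+\Var\Big(\zeta-\zeta'-\int_{s_0}^{\cdot}G(\xi-\xi')\Big)\Big).$$
On subintervals of $[0,1]$, the same holds for a Lipschitz function $G(\cdot)$ with values in $\mathscr G$. The constant then depends also on the Lipschitz constant of $G(\cdot)$.
\end{lemma}

\begin{proof}
Fix $G$. At each jump, insert a time interval on which $\zeta$ and $\zeta'$ are affine and $\xi=\xi'=0$. This changes neither side, so we may assume that there are no jumps. Then $\omega=G^{-1/2}\zeta$ solves the sweeping process in $G^{-1/2}\R^k_+$ with input $G^{-1/2}(\dot\zeta-G\xi)$. The Desch--Turi theorem gives the estimate with a constant $K_G$.

Replacing $G$ by a function $G(\cdot)$ changes the variation on the right by at most $\|G(\cdot)-G\|_\infty\|\xi-\xi'\|_1$. So the constant $2K_G$ works whenever $\|G(\cdot)-G\|_\infty\le1/(2K_G)$. Compactness of $\mathscr G$ gives the first claim. For the second, split $[0,1]$ into a bounded number of short intervals and iterate.
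\end{proof}

Define
\begin{gather*}
G(x):=\psi'(x)\psi'(x)\tran,\qquad \hat G(x):=G(x)+\operatorname{diag}(\psi_j(x)^2),\qquad a(t,x,u):=\psi'(x)f(t,x,u),\\
F(t,x,u,\xi):=(v,\ell(t,x,u,v)),\quad\text{where }v=f(t,x,u)-\psi'(x)\tran\xi.
\end{gather*}
By (H1), $\hat G$ is positive definite on $C$, and hence on a compact neighborhood $\Omega$ of $C$. We call $(x,A)$ {\it regular} if $x\in\Omega$ and $|\psi_j(x)|\le\delta_0$ for $j\in A$. Here $\delta_0\in(0,1)$ is so small that the principal submatrices $G_A(x)$ are uniformly positive definite over regular pairs.

Along a solution of $(D)$, the function $\zeta=-\psi(x)$ and the multiplier $\xi$ form a complementary pair, and
$$\dot X=F(t,x,u,\xi),\qquad\dot\zeta=-a(t,x,u)+\hat G(x)\xi.$$
Along the frozen process at a regular pair, $\dot y=f-\psi'(x)\tran\xi$ with $\xi$ supported in $A$. The function $\zeta=-\psi'(x)y$ satisfies $\dot\zeta=-a(t,x,\sigma)+G(x)\xi$, and $(\zeta_A,\xi_A)$ is a complementary pair. All these multipliers lie in a fixed closed ball $B\subset\R^r$. By Lemma \ref{L1}, $Y(t,x,A,\sigma)$ is uniformly Lipschitz in $x$ over regular pairs, and it is continuous in $\sigma$ for convergence in measure.

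\begin{lemma}\label{L2}
Let $u\in\U$, and let $\xi$ be the multiplier of $X[u]$. Let $X^*=(x^*,z^*)$ be continuous with $x^*(t)\in\Omega$, and let $(\tilde\zeta,\tilde\xi)$ be a complementary pair on $[0,1]$ with $\tilde\xi(t)\in B$. Put
\begin{align*}
\e_1&:=|\tilde\zeta(0)+\psi(x_0)|+\Var\Big(\tilde\zeta+\int_0^\cdot\big[a(t,x^*,u)-\hat G(x^*)\tilde\xi\,\big]dt\Big),\\
\e_2&:=\Big\|X^*-(x_0,0)-\int_0^\cdot F(t,x^*,u,\tilde\xi)\,dt\Big\|_\infty.
\end{align*}
Then $\|X[u]-X^*\|_\infty+\|\xi-\tilde\xi\|_1\le K(\e_1+\e_2)$.
\end{lemma}

\begin{proof}
Let $X[u]=(x,z)$. Lemma \ref{L1} on $[0,t]$, with the matrix $\hat G(x(\cdot))$, gives
$$\int_0^t|\xi-\tilde\xi|\le K\Big(\e_1+\int_0^t|x-x^*|\Big).$$
Also $|X[u](t)-X^*(t)|\le\e_2+K\int_0^t(|x-x^*|+|\xi-\tilde\xi|)$. Apply Gronwall's lemma.
\end{proof}

Taking $X^*=X[u']$ with its own complementary pair, we obtain
\begin{equation}\label{cont}
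\|\dot X[u]-\dot X[u']\|_1\le K\int_0^1\max_{x\in\Omega,\,\xi\in B}|F(t,x,u(t),\xi)-F(t,x,u'(t),\xi)|\,dt\le K\meas\{u\ne u'\}.
\end{equation}

\subsection*{Step 2: Chattering controls and relaxation}
A {\it pattern} is a map $w\colon[0,1]\times[0,1)\to U$ of the form $w(t,s)=u_i(t)$ for $s\in[s_{i-1},s_i)$, where $0=s_0\le\dots\le s_k=1$ and $u_i\in\U$. It generates the controls $w^N(t):=w(t,\{Nt\})$.

\begin{lemma}\label{L3}
Let $X^*=(x^*,z^*)$ and $\zeta^*$ be absolutely continuous, with $x^*(t)\in\Omega$, $\zeta^*(t)\in\R^r_+$, $X^*(0)=(x_0,0)$ and $\zeta^*(0)=-\psi(x_0)$. Suppose that
$$\e_0:=\|\dot\zeta^*+\psi'(x^*)\dot x^*\|_1\le\delta_0.$$
Let $A(t)\subset\{j:\zeta_j^*(t)=0\}$ depend measurably on $t$. Then, for every pattern $w$,
$$\limsup_{N\to\infty}\|X[w^N]-X^*\|_\infty\le K\Big(\e_0+\int_0^1|\dot X^*(t)-Y(t,x^*(t),A(t),w(t,\cdot))|\,dt\Big).$$
\end{lemma}

\begin{proof}
Since $\|\zeta^*+\psi(x^*)\|_\infty\le\e_0$, the pairs $(x^*(t),A(t))$ are regular. Let $Y(t)$ be the value of $Y$ in the statement, and let $\zeta^t(s),\xi^t(s)\in\R^r$ belong to the frozen process that defines it. Put
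$$\Delta(t):=|\dot X^*(t)-Y(t)|+|\dot\zeta^*(t)+\psi'(x^*(t))\dot x^*(t)|,\qquad\e:=\|\Delta\|_1.$$
Then $|\zeta^t(1)-\dot\zeta^*(t)|\le K\Delta(t)$.

Collect the functions $\dot X^*$, $\dot\zeta^*$, $\Delta$, $x^*$, $a(t,x^*,u_i)$ and $F(t,x^*,u_i,\cdot)\in C(B;\R^{n+1})$ into one integrable function $Z(t)$ with values in a separable Banach space. Fix $\eta\in(0,1)$. By the Lebesgue differentiation and Vitali covering theorems, there are finitely many disjoint intervals $I_k=[t_k,t_k+h_k]\subset(0,1)$ such that $\dot\zeta^*_j(t_k)=0$ for $j\in A(t_k)$, and
$$\int_{I_k}|Z(t)-Z(t_k)|\,dt\le\eta h_k,\qquad\int_{[0,1]\setminus\bigcup I_k}(1+|Z|)\,dt\le\eta.$$
In particular, $\sum_kh_k\Delta(t_k)\le\e+\eta$, and $\zeta^*_j\le\eta h_k$ on $I_k$ for $j\in A(t_k)$.

Outside these intervals put $(\tilde\zeta,\tilde\xi)=(\zeta^*,0)$. For $t\in I_k$ and $s=\{Nt\}$, put $\tilde\xi(t)=\xi^{t_k}(s)$ and
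$$\tilde\zeta_j(t)=\begin{cases}N^{-1}\zeta_j^{t_k}(s),&j\in A(t_k),\\ \zeta_j^*(t)+N^{-1}\big(M_0+\zeta_j^{t_k}(s)-s\,\zeta_j^{t_k}(1)\big),&j\notin A(t_k),\end{cases}$$
where $M_0:=2\sup_{t,s}|\zeta^t(s)|$. This is a complementary pair. We estimate the errors of Lemma \ref{L2} for $u=w^N$. The complement of the intervals contributes at most $K\eta$ to each.

On $I_k$, the absolutely continuous part of $\e_1$ has three sources. Freezing $a$ and $G$ at $t_k$ contributes at most $K\eta h_k$. The terms $\psi_j(x^*)^2\tilde\xi_j$ contribute at most $K(\e_0+\eta)h_k$. The terms $\dot\zeta_j^*(t)-\zeta_j^{t_k}(1)$, $j\notin A(t_k)$, contribute at most $K(\Delta(t_k)+\eta)h_k$.

Inside $I_k$ there are at most $Nh_k+1$ jumps. Each has size at most $K\Delta(t_k)/N$, because $\dot\zeta_j^*(t_k)=0$ for $j\in A(t_k)$. The jumps at the two ends of $I_k$ are at most $K(\eta h_k+1/N)$. Hence $\limsup_N\e_1\le K(\e+\eta)$.

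Finally, up to $K\eta h_k$ in $L^1(I_k)$, the function $F(t,x^*,w^N,\tilde\xi)$ equals a bounded $1/N$-periodic function with mean $Y(t_k)$. Hence $\limsup_N\e_2\le K(\e+\eta)$. Apply Lemma \ref{L2} and let $\eta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{relax}]
Suppose that $\dot X\in R(t,x)$ a.e. Consider the step words with rational breakpoints and values in a countable dense subset of $U$. They form a countable family which is dense in $\U$. For a.e.\ $t$, select the first of them for which $|\dot X(t)-Y(t,x(t),I(x(t)),\sigma)|<\e$. Outside a set of small measure only finitely many words are selected, and they form a pattern. Lemma \ref{L3}, with $\zeta^*=-\psi(x)$ and $A(t)=I(x(t))$, shows that $X$ is a uniform limit of arcs $X[u_k]$.

Conversely, let $X_k=X[u_k]\to X$ uniformly, so that $X$ is Lipschitz. Almost every $t<1$ is a Lebesgue point of $t\mapsto F(t,\cdot)\in C(\Omega\times U\times B;\R^{n+1})$ at which $\dot X(t)$ exists and $\dot x(t)\in L^A(x(t))$, where $A:=I(x(t))$. Fix such a $t$. For $h$ small and then $k$ large, $|x_k-x(t)|\le Kh$ on $[t,t+h]$, and only constraints in $A$ are active there. Compare $(-\psi_A(x_k),\xi_{k,A})$ with the frozen process at $(t,x(t),A)$ driven by $u_k(t+\cdot)$ from $0$. Lemma \ref{L1} gives
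$$|X_k(t+h)-X_k(t)-hY(t,x(t),A,u_k(t+h\,\cdot))|\le K|\psi_A(x_k(t))|+o(h),$$
with $o(h)$ independent of $k$. Letting $k\to\infty$ and then $h\to0$, we get $\dot X(t)\in R(t,x(t))$.

If at most one constraint is active at $x$, then $(\sigma(s),\dot y(s))\in\mathscr M(t,x)$ a.e. Since $\mathscr M(t,x)$ is compact, this gives the inclusion $\subset$ in \eqref{hull}. For the reverse inclusion, take a finite convex combination whose velocity lies in $L^{I(x)}(x)$, and use its weights as durations. Run first the pairs with $v\ne f$, then the pairs with $v=f\in T_C(x)$, and last the pairs with $v=f\notin T_C(x)$. The frozen process has the prescribed velocity on each piece, because the last group returns to the boundary only at time $1$.
\end{proof}

\subsection*{Step 3: Variations}
From now on the hypotheses of Theorem \ref{main} hold, and $\bar\zeta:=-\psi(\x)$. Let $\xi^0(t,x)$ be the vector supported in $J(t)$ for which $v^0(t,x)=f(t,x,\u(t))-\psi'(x)\tran\xi^0(t,x)$. Put $F^0(t,x):=F(t,x,\u(t),\xi^0(t,x))$. For a.e.\ $t$ we have $\xi^0(t,\x(t))=\bar\xi(t)$ and $F^0(t,\x(t))=\dot\X(t)$. The map $F^0(t,\cdot)$ is uniformly Lipschitz near $\x(t)$ and, by (H3), differentiable at $\x(t)$.

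Let $\mathscr T$ be the convex cone of Lipschitz maps $h\colon[0,1]\to\R^r$ such that $h(0)=0$, $h_j=0$ on $E_j$, and $\bar\zeta+\a h\ge0$ for small $\a>0$. An {\it elementary variation} consists of a pattern $w$, a {\it type} $A\in\{J,E\}$, and an element $h\in\mathscr T$. We associate with it the triple $(b,c,h)$, where
$$b(t)=(b^x(t),b^z(t)):=Y(t,\x(t),A(t),w(t,\cdot))-\dot\X(t),\qquad c(t):=d^{A(t)}_{\x(t)}(b^x(t)).$$
Thus $c(t)$ measures how far from the edge the frozen trajectory ends. If $w(t,\cdot)\equiv\u(t)$, this trajectory is $s\mapsto s\dot\x(t)$, so $b(t)=0$ and $c(t)=0$.

Let $\mathscr W$ be the convex hull of these triples. For $\pi=(b,c,h)\in\mathscr W$, define $\delta X_\pi=(\delta x,\delta z)$ and $\delta\zeta$ by
$$\delta\dot X_\pi=F^0_x(t,\x)\,\delta x+b,\qquad\delta X_\pi(0)=0,\qquad\delta\zeta:=-\psi'(\x)\,\delta x.$$
The convex function
$$P(\pi):=\int_0^1c\,dt+\|\delta\dot\zeta-\dot h\|_1$$
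measures the failure of the variation to respect the prescribed contact sets.

\begin{lemma}\label{L4}
There is a constant $K_1$, depending only on the data, with the following property. Let $(w_i,A_i,h_i)$, $i=1,\dots,m$, be elementary variations with triples $\pi_i$, and put $\pi_\theta:=\sum\theta_i\pi_i$ for $\theta$ in the unit simplex. For every $\e>0$ and every sufficiently small $\a>0$ there are controls $u_\theta$ such that $\meas\{u_\theta\ne\u\}\le\a$, $\meas\{u_\theta\ne u_{\theta'}\}\to0$ as $\theta'\to\theta$, and
$$|X[u_\theta](1)-\X(1)-\a\,\delta X_{\pi_\theta}(1)|\le\a\,(K_1P(\pi_\theta)+\e)\quad\text{for all }\theta.$$
\end{lemma}

\begin{proof}
Fix an integer $M$. We build a pattern $w_\theta$ by filling the $s$-interval $[0,1)$ with consecutive slots. First come the patterns $w_i$ of type $E$, each compressed to a slot of length $\a\theta_i$. The rest is divided into $M$ identical periods. Each period contains the patterns $w_i$ of type $J$, compressed to slots of length $\a\theta_i/M$, followed by $\u(t)$ on a slot of length $(1-\a)/M$.

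Write $\pi_\theta=(b,c,h)$, $X^*:=\X+\a\,\delta X_{\pi_\theta}$ and $\zeta^*:=\bar\zeta+\a h$. Below, $o(\a)$ stands for a function of $t$ whose $L^1$-norm is $o(\a)$ uniformly in $\theta$ and $M$. Since $\psi$ is $C^2$,
\begin{equation}\label{zstar}
\dot\zeta^*+\psi'(x^*)\dot x^*=\a(\dot h-\delta\dot\zeta)+o(\a).
\end{equation}
For small $\a$ we have $\zeta^*\ge0$ and $\zeta^*_j=0$ on $E_j$. We claim that
\begin{equation}\label{claim}
|Y(t,x^*(t),E(t),w_\theta(t,\cdot))-\dot X^*(t)|\le K\a\big(c(t)+|\dot h(t)-\delta\dot\zeta(t)|\big)+K/M+o(\a).
\end{equation}

Fix $t$ and put $x=x^*(t)$. We define a comparison multiplier $\xi^\flat(s)$. On a slot carrying $w_i$, it is the compressed multiplier of the frozen process that defines $Y(t,x,A_i(t),w_i(t,\cdot))$. On a slot carrying $\u(t)$, it is the positive part of $\xi^0(t,x)$. The negative part of $\xi^0(t,x)$ is $O(\a)$, and it vanishes unless $\min_{j\in J(t)}\bar\xi_j(t)=O(\a)$. It is therefore $o(\a)$. By the Lipschitz continuity of $Y$ and dominated convergence,
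\begin{equation}\label{flat}
\begin{split}
\int_0^1F(t,x,w_\theta,\xi^\flat)\,ds&=\a\sum_i\theta_iY(t,x,A_i(t),w_i(t,\cdot))+(1-\a)F^0(t,x)+o(\a)\\
&=\dot X^*(t)+o(\a).
\end{split}
\end{equation}

Next we define $\zeta^\flat_j(s)$ for $j\in E(t)$. It starts at $0$ and follows the equation $\dot\zeta^\flat=-a(t,x,w_\theta)+G(x)\xi^\flat$, except that on the slots carrying $\u(t)$ we use $\xi^0(t,x)$ itself in place of $\xi^\flat$. We make three kinds of resets.
\begin{itemize}
\item After each slot of type $E$, all components are reset to $0$.
\item After each slot of type $J$, the components in $J(t)$ are reset to $0$.
\item At the start of each period, the components in $E(t)\setminus J(t)$ are reset to $M_1/M$, where $M_1$ is a bound for $|\dot\zeta^\flat|$.
\end{itemize}
Then $(\zeta^\flat,\xi^\flat)$, restricted to the indices in $E(t)$, is a complementary pair.

The resets of the first two kinds have total size at most $\a c(t)+o(\a)$. For $j\in E(t)\setminus J(t)$, let $\beta_j/M$ be the increment of $\zeta_j^\flat$ over one period. The resets of the third kind total at most $K/M+\sum_j|\beta_j|$. By \eqref{flat}, the total increment of $\zeta^\flat_j$ apart from resets is $-\<\nabla\psi_j(x),\dot x^*(t)\>+o(\a)$. The slots of type $E$ account for at most $\a c(t)+o(\a)$ of it. Since $\dot\zeta_j^*=0$ a.e.\ on $E_j$, equation \eqref{zstar} gives
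$$|\beta_j|\le\a c(t)+\a|\dot h(t)-\delta\dot\zeta(t)|+o(\a).$$
By Lemma \ref{L1}, the $L^1$-distance from $\xi^\flat$ to the multiplier of the frozen process at $(t,x,E(t))$ driven by $w_\theta(t,\cdot)$ is bounded by the right side of \eqref{claim}. Together with \eqref{flat}, this proves \eqref{claim}.

Now Lemma \ref{L3}, with $A(t)=E(t)$, gives
$$\limsup_{N\to\infty}\|X[w_\theta^N]-X^*\|_\infty\le K_1\a P(\pi_\theta)+K/M+o(\a).$$
The breakpoints of $w_\theta$ are affine in $\theta$. Hence $\meas\{w_\theta^N\ne w^N_{\theta'}\}$ is at most $|\theta-\theta'|$ times a constant independent of $N$. By \eqref{cont} and compactness of the simplex, the last estimate holds uniformly in $\theta$. Take $\a$ small, then $M$ large, then $N$ large, and put $u_\theta:=w_\theta^N$.
\end{proof}

\subsection*{Step 4: Separation}
Put
$$\Psi(x,z):=(g(x)+z,\Phi(x)),\qquad\Lambda(\pi):=\Psi'(\X(1))\,\delta X_\pi(1),$$
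and $\Sigma:=(-\infty,0]\times(S-\Phi(\x(1)))$. By (H4), the controls of Lemma \ref{L4} can be chosen so that
\begin{equation}\label{Psi}
\big|\a^{-1}\big(\Psi(X[u_\theta](1))-\Psi(\X(1))\big)-\Lambda(\pi_\theta)\big|\le K_2P(\pi_\theta)+\e,
\end{equation}
where $K_2:=K_1|\Psi'(\X(1))|$. We claim that some unit vector $e=(\l,\mu)$ satisfies
\begin{equation}\label{sep}
\<e,\Lambda(\pi)-k\>+K_2P(\pi)\ge0\qquad\text{for all }\pi\in\mathscr W,\ k\in\Sigma.
\end{equation}

Suppose not. The left side is continuous in $e$ and convex in $(\pi,k)$. Compactness of the sphere and a partition of unity then give a finite family of elementary variations, a number $\e>0$, and continuous maps $e\mapsto\theta(e)$ into the simplex and $e\mapsto k(e)\in\Sigma$, such that
$$\<e,\Lambda(\pi_{\theta(e)})-k(e)\>+K_2P(\pi_{\theta(e)})\le-3\e\qquad\text{for }|e|=1.$$
Extend both maps continuously to the unit ball, keeping their values in the same convex sets. For small $\a$, the map
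$$\Theta(e):=\a^{-1}\big(\Psi(X[u_{\theta(e)}](1))-\Psi(\X(1))\big)-k(e)+(\e,0)$$
is continuous on the ball by \eqref{cont}. By \eqref{Psi}, $\<e,\Theta(e)\>\le-\e$ on the sphere. Brouwer's theorem gives a zero of $\Theta$. The corresponding control is admissible, since $S$ is convex and $\a\le1$. It differs from $\u$ on a set of measure at most $\a$, and it lowers the cost by at least $\a\e$. This contradiction proves \eqref{sep}.

Taking $\pi=0$ in \eqref{sep} gives $\l\ge0$ and $\mu\in N_S(\Phi(\x(1)))$. Now take $k=0$, and write $K_2\|\delta\dot\zeta-\dot h\|_1$ as a maximum over the weak* compact ball $\|\nu\|_\infty\le K_2$. The minimax theorem yields one $\nu$ in this ball such that
\begin{equation}\label{minimax}
\<e,\Lambda(\pi)\>+K_2\int_0^1c\,dt+\int_0^1\<\nu,\delta\dot\zeta-\dot h\>\,dt\ge0\qquad\text{for all }\pi\in\mathscr W.
\end{equation}

\subsection*{Step 5: Finalizing the proof}
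For $b=0$ and $c=0$, inequality \eqref{minimax} says that $\int\<\nu,\dot h\>\,dt\le0$ on $\mathscr T$. Consider Lipschitz functions $h_j$ with $h_j(0)=0$. Any such function supported outside $I^0_j$ is allowed, and so is any nonnegative one supported outside $\clo E_j$. The value $h_j(1)$ is not otherwise restricted. This gives $(iv)$ for a suitable representative of $\nu_j$.

Define $q$ by the linear equation $(ii)$ with the terminal condition $(iii)$. Then $\<e,\Lambda(\pi)\>=\l\,\delta z(1)-\<q(1),\delta x(1)\>$, and
$$\delta\dot\zeta_j=-\<\nabla\psi_j(\x),\delta\dot x\>-\<\nabla^2\psi_j(\x)\dot\x,\delta x\>.$$
Consequently,
\begin{align*}
\<e,\Lambda(\pi)\>+\int_0^1\<\nu,\delta\dot\zeta\>\,dt&=\int_0^1\big(\l\,\delta\dot z-\<p,\delta\dot x\>+\<\nabla_xH,\delta x\>\big)\,dt\\
&=\int_0^1\big(\l b^z-\<p,b^x\>\big)\,dt.
\end{align*}
Use \eqref{minimax} with $h=0$ and with a pattern equal to a fixed step word on an arbitrary measurable set of times, and to $\u(t)$ elsewhere. This gives $\<p,b^x\>-\l b^z\le K_2c$ a.e., for each word of our countable dense family and for both types.

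Fix $t$ outside the resulting null set, and let $A\in\{J(t),E(t)\}$, $T:=T^A(\x(t))$ and $d:=d^A_{\x(t)}$. For a solution of \eqref{frozen} at $(t,\x(t),A)$, define its gain
$$\Gamma:=\int_0^\tau\big[\<p(t),\dot y(s)\>-\l\,\ell(t,\x(t),\sigma(s),\dot y(s))-\bar H(t)\big]\,ds.$$
By density of the step words and invariance of \eqref{frozen} under the scaling $y\mapsto\rho\,y(\cdot/\rho)$, we have
\begin{equation}\label{gain}
\Gamma\le K_2\,d(y(\tau))\qquad\text{for all }\tau\ge0\text{ and all words, provided that }y(0)=0.
\end{equation}
For $y_0\in T$, let $\varphi(y_0)$ be the supremum of $\Gamma-K_2\,d(y(\tau))$ over all $\tau\ge0$ and all words, with $y(0)=y_0$. By \eqref{gain}, $\varphi(0)=0$. By Lemma \ref{L1}, replacing $y_0$ by $y_0'$ while keeping the word changes $\Gamma-K_2\,d(y(\tau))$ by at most $\kappa\,d(y_0-y_0')$, with $\kappa$ independent of $\tau$ and $t$. So $\varphi$ is finite and has the Lipschitz property stated in $(v)$. It is positively homogeneous by scaling.

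Concatenation of words gives $\varphi(y(0))\ge\Gamma+\varphi(y(\tau))$ along every solution. For the constant word $u$, the solution starting at $y$ is $y+s\,v(y,u)$ for small $s$, since $T$ is polyhedral. Therefore
$$\<p(t),v\>+D^+\varphi(y;v)-\l\,\ell(t,\x(t),u,v)\le\bar H(t),\qquad v=v(y,u).$$
Equality holds at $(0,\u(t))$, because $v(0,\u(t))=\dot\x(t)$ lies in the edge of $T$, where $\varphi=0$. This is $(v)$. Dividing all multipliers by $\l+|\mu|$ gives $(i)$.

It remains to treat autonomous data and a strong local minimizer. Enlarge the control to $(u,\rho)\in U\times[\frac12,\frac32]$, replace $f$ by $\rho f$ and $\ell$ by $\rho\,\ell(x,u,v/\rho)$, and add the constraint $\int_0^1(\rho-1)\,dt=0$. The time change $t\mapsto\int_0^t\rho$ turns the admissible processes of this problem into those of $(P)$, with the same cost. By \eqref{cont}, $(\u,1)$ is a local minimizer of the new problem.

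For the controls of Lemma \ref{L4}, periodic averaging gives, uniformly in $\theta$,
$$\a^{-1}\int_0^1(\rho_\theta-1)\,dt\longrightarrow\sum_i\theta_i\int_0^1\!\!\int_0^1(\rho_i(t,s)-1)\,ds\,dt\qquad\text{as }N\to\infty,$$
where $\rho_i$ is the $\rho$-component of $w_i$. No error term $P$ appears here. We may thus repeat Step 4 with this additional component, with $e=(\l,\mu,\mu_0)$, and with $K_2|(\l,\mu)|$ in place of $K_2$. We obtain $\|\nu\|_\infty\le K_2|(\l,\mu)|$ and $(ii)$--$(v)$, with the extra term $-\mu_0\rho$ inside the maximum.

Taking $\rho=1$ recovers the conditions for $(P)$. Taking $y=0$ and $u=\u(t)$ gives $\rho(\bar H(t)-\mu_0)\le\bar H(t)-\mu_0$ for all $\rho$, so $\bar H=\mu_0$ a.e. If $(\l,\mu)$ were zero, then $\nu$, $q$, $\bar H$ and $\mu_0$ would all vanish, which contradicts $|e|=1$. So we can normalize as in $(i)$. The proof of Theorem \ref{main} is complete.\qed

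\begin{proof}[Proof of Corollary \ref{smooth}]
We first observe that {\it $\nu_j$ may be changed by any bounded measurable function supported in $\{t<1:\bar\xi_j(t)>0\}$.} Indeed, for $j\in J(t)$ the coefficient of $\nu_j$ in $(ii)$ is the gradient at $\x(t)$ of $x\mapsto\<\nabla\psi_j(x),v^0(t,x)\>$, and this function is identically zero. So $q$ is unaffected, as are $\bar H$ and $(iv)$. In $(v)$ the change is offset by adding a linear function to $\varphi$.

Suppose that $J(t)=\emptyset$. Then $(v)$ with $A=J(t)$ has $\varphi=0$, and it covers all free velocities. A projected velocity that is not free lies in the edge of $T_C(\x(t))$. It is covered by $(v)$ with $A=E(t)$ and $y=0$.

Suppose that $J(t)=\{j\}$. Then $\varphi(y)=\gamma\<\nabla\psi_j(\x(t)),y\>$ for some $\gamma\in[-\kappa,\kappa]$. Using $(v)$ at an interior point $y$ and at $y=0$, we see that $p(t)+\gamma\nabla\psi_j(\x(t))$ satisfies \eqref{classical}. The numbers $\gamma\in[-\kappa,\kappa]$ with this last property form a compact interval. It is defined by countably many affine inequalities with measurable coefficients, so its left endpoint is measurable in $t$. Add this endpoint to $\nu_j(t)$.
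\end{proof}

\begin{proof}[Proof of Remark \ref{rem}]
$(a)$ By the observation above, we may assume that $p(t)\in L^{J(t)}(\x(t))$. Run the frozen process with $A=J(t)$ from $0$, using $u$ for a unit time and then $\u(t)$. In the second phase, half the squared distance to the edge has derivative $\sum_{j\in A}\bar\xi_j(t)\<\nabla\psi_j(\x(t)),y\>$. So the distance decreases at a rate bounded away from zero, and the edge is reached in finite time. Since $\<p,\dot y\>=\<p,f\>$, the second phase has zero gain. Now \eqref{gain} gives $\<p,f(t,\x,u)\>-\l\ell(t,\x,u)\le\bar H(t)$, with equality for $u=\u(t)$.

$(b)$ In Step 4, extend $u_\theta$ outside $[0,1]$ by a constant in $U$ and mollify it. The new controls are smooth, take values in $U$, and depend continuously on $\theta$. The family $\{u_\theta\}$ is compact in $L^1$. By \eqref{cont}, a fine enough mollification changes $X[u_\theta](1)$ by as little as we wish, uniformly in $\theta$. The contradiction in Step 4 is thus reached with $W^{1,2}$-controls that are $L^1$-close to $\u$.
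\end{proof}

\section{Examples}\label{secex}

In all the examples $g=0$ and there is no terminal constraint, so $\l=1$. The set $C$ is an interval or a square, described by affine constraints.

\begin{example}[A cost on the contact force]\label{ex1}
Let $C=[-4,0]$, $x_0=-\frac14$, $U=[-2,2]$, $f=1+u$, and
$$\ell=\tfrac12u^2+\tfrac32(1+u-v)^2.$$
The second term is $\frac32$ times the squared contact force. We look for a minimizer that reaches $0$ and stays there. On the contact arc, \eqref{classical} shows that $\u$ minimizes $\frac12u^2+\frac32(1+u)^2$. Thus $\u=-\frac34$ and $\bar H=-\frac38$. Before contact, $p$ is constant, $\u=p$, and $\bar H=p+\frac12p^2$. Constancy of $\bar H$ and $1+\u>0$ give $p=-\frac12$. So $\u=-\frac12$ until the wall is reached at $t=\frac12$, and $\u=-\frac34$ afterwards. The cost is $\frac14$.

This process is optimal. Along any trajectory, $\ell+\frac12\dot x-\frac38$ equals $\frac12(u+\frac12)^2$ in free motion and $2(u+\frac34)^2$ in contact. Hence the cost is at least $\frac38-\frac12(x(1)+\frac14)\ge\frac14$.
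\end{example}

\begin{example}[The adjoint at a corner is nonlinear]\label{ex2}
Let $C=[0,2]^2$, $x_0=0$, $f=u$, and
$$U=\{(-1,-1),(1,-1),(-1,1)\},\qquad\ell=-v_1v_2.$$
Along every trajectory we have $\frac{d}{dt}\min\{x_1,x_2\}\le-\dot x_1\dot x_2$ a.e. Indeed, both sides vanish a.e.\ on the boundary, and in the interior $\dot x\in U$. So every cost is nonnegative, and $\u=(-1,-1)$, $\x=0$ is a global minimizer. Theorem \ref{main} holds with $p=0$ and $\varphi(y)=\min\{y_1,y_2\}$.

The set $\mathscr M(t,0)$ contains the projected velocities $(1,0)$ and $(0,1)$, which cost $0$, and the free velocity $(-1,-1)$, which costs $-1$. Condition \eqref{classical} would require
$$p_1\le0,\qquad p_2\le0,\qquad\l-p_1-p_2\le0,$$
which forces $\l=0$ and $p=0$. Thus Corollary \ref{smooth} fails at corners, and $\varphi$ in $(v)$ cannot be linear. The average of these three velocities is $0$ and their average cost is $-\frac13$. So \eqref{hull} also fails at corners, and the convexified problem has a strictly smaller value than $(P)$.
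\end{example}

\begin{example}[The adjoint need not have bounded variation]\label{ex3}
Let $C=[-2,0]$, $x_0=0$, $f=u$, $U=\{-1,1\}$, and
$$\ell=v\sin(\ln t)+v^2|\cos(\ln t)|.$$
Every trajectory satisfies $|x(t)|\le t$, and $|\dot x|=1$ a.e.\ on $\{x<0\}$. Integration by parts gives
$$\int_0^1\dot x\sin(\ln t)\,dt=-\int_0^1\frac{x(t)}{t}\cos(\ln t)\,dt\ge-\int_{\{x<0\}}|\cos(\ln t)|\,dt.$$
Hence $\u=1$, $\x=0$ is a global minimizer. For the free velocities $v=\pm1$, condition \eqref{classical} reads $|p(t)-\sin(\ln t)|\le|\cos(\ln t)|$ a.e. No function of bounded variation satisfies this near $t=0$.
\end{example}

\begin{example}[Penalization changes the value]\label{ex4}
Let $C=[-1,0]$, $x_0=0$, $f=u$, $U=[1,3]$ and $\ell=-v^2$. Every trajectory is $x=0$, so $\inf(P)=0$. Replace $(D)$ by $\dot x=u-\beta_\gamma(x)$, where $\beta_\gamma$ is the exponential or the Moreau--Yosida penalty term. Fix $\gamma$ and let $u$ alternate ever faster between $1$ and $3$, with equal weights. The states converge uniformly to the solution $x_\gamma$ for $u=2$, and the costs tend to
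$$-\int_0^1\big(1+(2-\beta_\gamma(x_\gamma))^2\big)\,dt\le-1.$$
So the penalized value is at most $-1$ for every $\gamma$. By density, the same is true over $W^{1,2}$-controls.
\end{example}

\end{document}
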